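\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\plim}{\overset{p}{\longrightarrow}}
\newcommand{\dlim}{\overset{d}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for Batched Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Treatment effects in a batched adaptive experiment can be tested by adding up
one $z$-score per batch. Kemper and Rostam-Afschar (2025) use a martingale
central limit theorem to show that this BOLS (batched ordinary least squares)
statistic is asymptotically standard normal under heteroskedasticity. This note
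proves their theorem, under the same assumptions, without martingales and without
invoking any central limit theorem. A Taylor expansion treats a single batch, and
a one-line recursion for characteristic functions accounts for all of the
adaptivity. The argument also gives a finite-sample bound that needs no clipping
and holds for any number of batches.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Batched adaptive experiments let the results of earlier batches decide how later
participants are assigned. The assignment probabilities may then stay random even
in large samples, and familiar estimators can have non-normal limits.
\citet{Zhang2020} restore normality by standardizing each batch separately.
\citet{Kemper2025} carry this over to outcome variances that differ across arms
and batches. Both papers line up all participants of the experiment in one
martingale difference array and verify the conditions of a martingale central
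limit theorem, taken from \citet{Dvoretzky1972} and \citet{Hall1980},
respectively.

This note gives an elementary proof of the main theorem of \citet{Kemper2025},
for both the infeasible and the feasible statistic. The proof is shorter than
their verification of the martingale conditions, and it does not need the
martingale theorem afterwards. The only limit theorems it cites are L\'evy's
continuity theorem and Slutsky's lemma.

The saving comes from working with whole batches. Once a batch has been assigned,
its score is a weighted sum of independent errors. The squared weights add up to
one and are equal within an arm, so each of them is small when both arms are
large. The conditional characteristic function of the score is therefore close
to $e^{-s^2/2}$. Because this number does not depend on the history, it can be
taken out of an expectation, and the batches can be removed one at a time.

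The tools are classical, and the contribution is to show that they suffice. The
estimate within a batch is the one in the textbook proof of the Lyapunov and
Lindeberg theorems \citep[Section~27]{Billingsley1995}. Successive conditioning
of characteristic functions is also one ingredient in proofs of the martingale
theorem \citep[Section~35]{Billingsley1995}, where the Gaussian factors are random
and need further control. Adding stagewise scores that are normal given the past
is the idea behind the inverse normal test of \citet{Lehmacher1999}, and
\citet{ChenRao2007} use an asymptotic version for two-phase sampling. The closest
arguments for adaptive experiments are those of \citet{Che2023},
\citet{ChenAndrews2023} and \citet{Niu2025}, who apply a conditional normal
approximation stage by stage. \citet[Appendix~S9.1]{Niu2025} also observe that
arm-specific standardization restores conditional normality of batchwise
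statistics. However, these three papers derive limits that involve the assignment
rule itself. Their main limit theorems assume fourth moments and regularity of
that rule, and so do not cover the theorem considered here.

\section{Treatment Effects in Batched Experiments}

\subsection{Setting and outcomes}

The model is that of \citet{Kemper2025}. We index participants by $j$ and reserve
$i$ for the imaginary unit. There are $T$ batches, of sizes $n_1,\ldots,n_T$. In
arm $a\in\{0,1\}$, participant $j$ of batch $t$ would have the outcome
\begin{equation}
    Y_{j,t}(a)=\mu_{a,t}+\varepsilon_{j,t}(a),
\end{equation}
where the error has variance $\sigma_{a,t}^2$. The effect in batch $t$ is
$\Delta_t=\mu_{1,t}-\mu_{0,t}$. The hypothesis of interest is
$H_0:\Delta_t=\delta_{0,t}$ for every $t$, where the numbers $\delta_{0,t}$ are
given.

\subsection{Treatment assignment}

The participant receives arm $A_{j,t}$, and $Y_{j,t}(A_{j,t})$ is observed. The
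assignments and observed outcomes of the first $t-1$ batches generate the history
$H_{t-1}$. Given this history, the assignments in batch $t$ are independent
Bernoulli draws whose success probability $\pi_t$ is a function of the history.
We write $\G_t=H_{t-1}\vee\sigma(A_{1,t},\ldots,A_{n_t,t})$ for the history
enlarged by these assignments.

\subsection{Treatment effects}

Let $N_{a,t}$ be the size of arm $a$ in batch $t$, and let $\bar Y_{a,t}$ be its
mean outcome. The smaller arm has size $m_t=\min(N_{0,t},N_{1,t})$. For $m_t\geq1$
and variance estimators $\hat\sigma_{a,t}^2$, put
\begin{equation}\label{eq:v}
    \hat\Delta_t=\bar Y_{1,t}-\bar Y_{0,t},\qquad
    v_t=\frac{\sigma_{1,t}^2}{N_{1,t}}+\frac{\sigma_{0,t}^2}{N_{0,t}},\qquad
    \hat v_t=\frac{\hat\sigma_{1,t}^2}{N_{1,t}}+\frac{\hat\sigma_{0,t}^2}{N_{0,t}}.
\end{equation}

\section{Inference}

\subsection{The test statistics}

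The infeasible and feasible batch scores, and the corresponding BOLS statistics,
are
\begin{equation}
    z_t=\frac{\hat\Delta_t-\delta_{0,t}}{\sqrt{v_t}},\quad
    \hat z_t=\frac{\hat\Delta_t-\delta_{0,t}}{\sqrt{\hat v_t}},\quad
    Z_{\mathrm{het}}=\frac{1}{\sqrt T}\sum_{t=1}^T z_t,\quad
    \hat Z_{\mathrm{het}}=\frac{1}{\sqrt T}\sum_{t=1}^T \hat z_t.
\end{equation}
A score that is undefined, because an arm is empty or $\hat v_t$ is not a positive
number, is set to zero. The proof shows that these events have vanishing
probability, so Theorem~\ref{thm:main} holds under any other convention as well.

\subsection{Asymptotic theory}

Limits are taken as $n=\min_t n_t\to\infty$. The distribution of the experiment
may change with $n$, but the constants $\delta$, $M$, $\underline\sigma$,
$\bar\sigma$ and $\kappa$ below do not. The four assumptions are those of
\citet{Kemper2025}.

\begin{assumption}[Independence]\label{ass:indep}
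Given $H_{t-1}$, the pairs $(Y_{j,t}(0),Y_{j,t}(1))$, $j=1,\ldots,n_t$, are
mutually independent. They are also jointly independent of the randomization in
batch $t$, and hence of $(A_{1,t},\ldots,A_{n_t,t})$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:moments}
There are $\delta>0$, $M<\infty$ and $0<\underline\sigma\leq\bar\sigma<\infty$
such that, for all $j$, $t$ and $a$, the following holds almost surely. Given
$H_{t-1}$, the error $\varepsilon_{j,t}(a)$ has mean zero, variance
$\sigma_{a,t}^2\in[\underline\sigma^2,\bar\sigma^2]$, and absolute moment of order
$2+\delta$ below $M$.
\end{assumption}

\begin{assumption}[Clipping]\label{ass:clip}
For some $\kappa\in(0,1/2]$ and every $t$, $P(\kappa\leq\pi_t\leq1-\kappa)\to1$.
\end{assumption}

\begin{assumption}[Variance Estimation]\label{ass:var}
For every $t$ and $a$, $\hat\sigma_{a,t}^2-\sigma_{a,t}^2\plim0$.
\end{assumption}

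By Jensen's inequality, Assumption~\ref{ass:moments} remains true for any smaller
$\delta>0$ after a change of $M$. We therefore take $\delta\leq1$ throughout, and
we set $C=1+M/\underline\sigma^{2+\delta}$.

\begin{theorem}[Kemper and Rostam-Afschar, 2025, Theorem 1]\label{thm:main}
Let $T$ be fixed, and let $H_0$ and Assumptions~\ref{ass:indep}--\ref{ass:clip}
hold. Then
\begin{equation}
    Z_{\mathrm{het}}\dlim\mathcal N(0,1).
\end{equation}
If Assumption~\ref{ass:var} holds too, then
$\hat Z_{\mathrm{het}}\dlim\mathcal N(0,1)$. In particular, when all batches share
one effect $\Delta$, the choice $\delta_{0,t}=\delta_0$ gives a test of
$\Delta=\delta_0$.
\end{theorem}

\noindent\textbf{Idea of the proof.} The departure of a score from conditional
normality is measured by
\begin{equation}\label{eq:R}
    R_t(s)=E\bigl[e^{isz_t}\mid\G_t\bigr]-e^{-s^2/2},\qquad s\in\mathbb R.
\end{equation}
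A Taylor expansion bounds $|R_t(s)|$ by $C|s|^{2+\delta}m_t^{-\delta/2}$, whatever
the history. Since the earlier scores are known given $\G_t$, these errors at
most add up across batches. Appendix~B contains the complete proof, and
Table~\ref{tab:steps} sets it beside the original one.

\subsection{Confidence intervals}

The interval of \citet[Corollary~1]{Kemper2025} follows as in their paper. Let
$\hat S=\sum_t\hat v_t^{-1/2}$ and
$\hat\theta=\hat S^{-1}\sum_t\hat v_t^{-1/2}\hat\Delta_t$, and let $q$ be the
standard normal quantile of order $1-\alpha/2$.

\begin{corollary}[Coverage]
Let $T$ be fixed, let Assumptions~\ref{ass:indep}--\ref{ass:var} hold, and let all
batches share the effect $\Delta$. Then $\hat\theta\pm q\sqrt T/\hat S$ covers
$\Delta$ with probability tending to $1-\alpha$.
\end{corollary}

Indeed, take $\delta_{0,t}=\Delta$. Whenever all scores are defined, the interval
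covers $\Delta$ exactly if $|\hat Z_{\mathrm{het}}|\leq q$.

\subsection{Further consequences of the proof}

Bernoulli assignment and clipping serve only to make $m_t$ large. Without them,
the proof still gives an inequality.

\begin{corollary}[Finite-Sample Bound]\label{cor:bound}
Let $H_0$ and Assumptions~\ref{ass:indep}--\ref{ass:moments} hold. The assignments
need not be Bernoulli draws. For all $T$, all batch sizes and all $u\in\mathbb R$,
\begin{equation}\label{eq:bound}
    \bigl|Ee^{iuZ_{\mathrm{het}}}-e^{-u^2/2}\bigr|
    \leq\frac1T\sum_{t=1}^T\Bigl\{
    C|u|^{2+\delta}E\bigl[(Tm_t)^{-\delta/2};\,m_t\geq1\bigr]
    +\frac{u^2}{2}P(m_t=0)\Bigr\}.
\end{equation}
\end{corollary}

To see this, take $s=u/\sqrt T$ in~\eqref{eq:sum}. Bound $|R_t(s)|$
by~\eqref{eq:batch} when $m_t\geq1$, and by $1-e^{-s^2/2}\leq s^2/2$ when $m_t=0$.

\begin{remark}[Other designs]
Under the conditions of Corollary~\ref{cor:bound}, the right side
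of~\eqref{eq:bound} vanishes, so that $Z_{\mathrm{het}}\dlim\mathcal N(0,1)$, in
each of two cases: (i) $T$ is fixed and $m_t\plim\infty$ for every $t$; (ii)
$T\to\infty$, the constants in Assumption~\ref{ass:moments} stay fixed, and
$T^{-1}\sum_tP(m_t=0)\to0$. Case (i) allows decaying clipping, which
\citet{Zhang2020} also permit. Case (ii) allows batches of bounded size. The
argument for $\hat Z_{\mathrm{het}}$ in Section~B.3 applies unchanged in case (i).
We make no claim about $\hat Z_{\mathrm{het}}$ in case (ii).
\end{remark}

\begin{remark}[Joint normality]
The recursion~\eqref{eq:recursion} may be run with a different argument $s_t$ in
each batch. It then gives
$|Ee^{i\sum_ts_tz_t}-e^{-\sum_ts_t^2/2}|\leq\sum_tE|R_t(s_t)|$. Under the
conditions of Theorem~\ref{thm:main}, this recovers the joint limit
$(z_1,\ldots,z_T)\dlim\mathcal N(0,I_T)$ noted by \citet{Kemper2025}.
\end{remark}

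\section{Conclusion}

With a single batch, Theorem~\ref{thm:main} is an ordinary central limit theorem
for a difference in means. Passing to $T$ adaptively assigned batches adds only
one identity to the textbook proof of that case. The reason is that batchwise
studentization makes the Gaussian factor of each batch a constant.

\newpage
\appendix

\section{Steps of the original and the present proof}

\begin{table}[htbp]
\caption{How the two proofs handle each step\label{tab:steps}}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.30\textwidth}@{}}
\toprule
 & \textbf{Kemper and Rostam-Afschar} & \textbf{This note}\\
\midrule
Conditioning
 & One $\sigma$-field per participant
 & One $\sigma$-field per batch\\
Adaptivity
 & Martingale difference array and its predictable quadratic variation
 & Identity~\eqref{eq:recursion}\\
Small summands
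 & Arm sizes of order $n_t$, two-sided bounds on $v_t$, Lyapunov and Lindeberg
   conditions
 & Equal weights within an arm, \eqref{eq:weights}\\
Normality
 & Martingale central limit theorem (cited)
 & Taylor bounds~\eqref{eq:taylor} and the continuity theorem\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}

We use L\'evy's continuity theorem \citep[Theorem~26.3]{Billingsley1995} in the
following form: if $Ee^{iuW_n}\to e^{-u^2/2}$ for every real $u$, then
$W_n\dlim\mathcal N(0,1)$.

\subsection*{B.1 One batch}

Fix $t$, condition on $\G_t$, and suppose $m_t\geq1$. For participant $j$, with
arm $a=A_{j,t}$, put $X_j=\varepsilon_{j,t}(a)/\sigma_{a,t}$ and
$c_j=(2a-1)\sigma_{a,t}/(N_{a,t}\sqrt{v_t})$. By $H_0$ and~\eqref{eq:v},
\begin{equation}\label{eq:weights}
    z_t=\sum_jc_jX_j,\qquad \sum_jc_j^2=1,\qquad c_j^2\leq\frac{1}{m_t}.
\end{equation}
The inequality holds because the value $c_j^2$ occurs at least $m_t$ times in a
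sum equal to one. Given $\G_t$, the $c_j$ are constants. By
Assumption~\ref{ass:indep}, the errors of batch $t$ have the same law given $\G_t$
as given $H_{t-1}$. So the $X_j$ are conditionally independent, and by
Assumption~\ref{ass:moments} they have mean zero, variance one, and absolute
moment of order $2+\delta$ at most $C-1$.

For real $x$,
\begin{equation}\label{eq:taylor}
    \bigl|e^{ix}-1-ix+\tfrac12x^2\bigr|\leq|x|^{2+\delta},\qquad
    \bigl|e^{-x^2/2}-1+\tfrac12x^2\bigr|\leq|x|^{2+\delta},
\end{equation}
since Taylor's formula bounds both left sides by $\min(x^2,|x|^3)$. Apply the
first bound at $x=sc_jX_j$ and take expectations, and apply the second at
$x=sc_j$. This shows that $E[e^{isc_jX_j}\mid\G_t]$ and $e^{-s^2c_j^2/2}$ differ
by at most $C|sc_j|^{2+\delta}$. For complex numbers of modulus at most one,
exchanging one factor at a time gives
$|\prod_j\alpha_j-\prod_j\beta_j|\leq\sum_j|\alpha_j-\beta_j|$. Hence,
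by~\eqref{eq:weights},
\begin{equation}\label{eq:batch}
\begin{aligned}
    |R_t(s)|
    &=\Bigl|\prod_jE\bigl[e^{isc_jX_j}\mid\G_t\bigr]-\prod_je^{-s^2c_j^2/2}\Bigr|\\
    &\leq C|s|^{2+\delta}\sum_j|c_j|^{2+\delta}
    \leq C|s|^{2+\delta}m_t^{-\delta/2}.
\end{aligned}
\end{equation}

\subsection*{B.2 All batches}

Let $\varphi_t=Ee^{is(z_1+\cdots+z_t)}$, with $\varphi_0=1$. The scores
$z_1,\ldots,z_{t-1}$ are $\G_t$-measurable, so conditioning on $\G_t$ gives
\begin{equation}\label{eq:recursion}
    \varphi_t=e^{-s^2/2}\varphi_{t-1}+E\bigl[e^{is(z_1+\cdots+z_{t-1})}R_t(s)\bigr].
\end{equation}
The last term has modulus at most $E|R_t(s)|$, and $e^{-s^2/2}\leq1$. By induction,
\begin{equation}\label{eq:sum}
    \bigl|\varphi_T-e^{-Ts^2/2}\bigr|\leq\sum_{t=1}^TE|R_t(s)|.
\end{equation}

When $\pi_t\in[\kappa,1-\kappa]$, each arm size is binomial given $H_{t-1}$, with
success probability at least $\kappa$. For every fixed $k$,
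Assumption~\ref{ass:clip} therefore yields
\begin{equation}\label{eq:counts}
    P(m_t\leq k)\leq P\bigl(\pi_t\notin[\kappa,1-\kappa]\bigr)
    +2P\bigl(\mathrm{Bin}(n_t,\kappa)\leq k\bigr)\longrightarrow0.
\end{equation}
Thus $R_t(s)\plim0$ by~\eqref{eq:batch}, and $E|R_t(s)|\to0$ because
$|R_t(s)|\leq2$. Taking $s=u/\sqrt T$ in~\eqref{eq:sum} shows that
$Ee^{iuZ_{\mathrm{het}}}\to e^{-u^2/2}$ for every $u$. Hence
$Z_{\mathrm{het}}\dlim\mathcal N(0,1)$.

\subsection*{B.3 Estimated variances}

By~\eqref{eq:counts}, $m_t\geq1$ with probability tending to one. On this event,
$\hat v_t/v_t$ is a weighted average of the two ratios
$\hat\sigma_{a,t}^2/\sigma_{a,t}^2$. Both ratios tend to one in probability, by
Assumption~\ref{ass:var} and $\sigma_{a,t}^2\geq\underline\sigma^2$. Moreover,
$Ez_t^2\leq1$ by~\eqref{eq:weights}. So, with probability tending to one,
$\hat v_t>0$ and $\hat z_t-z_t=z_t(\sqrt{v_t/\hat v_t}-1)$, which is $o_p(1)$. As
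$T$ is fixed, $\hat Z_{\mathrm{het}}-Z_{\mathrm{het}}\plim0$, and Slutsky's lemma
gives $\hat Z_{\mathrm{het}}\dlim\mathcal N(0,1)$. The statement about a common
effect is the special case $\delta_{0,t}=\delta_0$. \qed

\end{document}
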